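# For independent observations, MDL codes approach maximal relevance only down to Zipf's law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubero, Marsili and Roudi found that the Normalized Maximum Likelihood (NML) codes of four statistical models generate samples whose relevance $\hat H[k]$ is nearly maximal for their resolution $\hat H[s]$. We determine how near any such code can come. Fix $\mu>-1$, and call a sample of size $N$ maximally informative if it maximizes $\hat H[k]+\mu\hat H[s]$. Consider all models of independent, identically distributed discrete observations, allowing them to depend on $N$ and $\mu$. As $N\to\infty$, the smallest expected shortfall of an NML code from this maximum tends to a positive constant for $\mu<1$. It is of order $1/\log N$ at Zipf's law, $\mu=1$, and of order $N^{-(\mu-1)/(\mu+1)}$ for $\mu>1$. We find the leading constant in each case, and attain it with a model consisting of one distribution. The Poisson approximation, so far used as a lower bound on the maximal relevance, turns out to be the asymptotically exact upper bound for these codes. We also find, to leading order in the exponent, the largest probability with which such a code generates a maximally informative sample. Finally, the Dirichlet code falls short by at least $\log\log N-O(1)$ at $\mu=1$, for every number of states.

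## 1 Introduction

In many data sets the frequencies of the outcomes range over several orders of magnitude. One explanation is that the data are expressed in informative variables. Samples that maximize the entropy of the frequencies, or *relevance*, at a given *resolution* have power law statistics, $m_k\sim k^{-1-\mu}$, where $m_k$ is the number of outcomes seen $k$ times [2–5]. The exponent $\mu$ is the rate at which resolution is traded for relevance. Zipf's law, $\mu=1$, marks the point below which compression is lossy [4].

Cubero, Marsili and Roudi [1] connected this picture with the Minimum Description Length (MDL) principle. They drew samples from the NML codes of the Dirichlet model, two spin models and a restricted Boltzmann machine, and found relevances close to the maximum. They proposed to view maximally informative samples as universal codes. This raises the question of whether a better model could reach the maximum.

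The maximum itself has been bracketed by two approximations. Treating the $m_k$ as real numbers gives an upper bound [2]. Treating them as Poisson variables gives the lower bound of Haimovici and Marsili [3], which is the reference curve in the figures of [1]. Related work concerns coincidences between frequencies in random allocations [6], the number of distinct frequencies in an independent sample [7], and the source that maximizes the probability of given $m_k$ [8]. Poisson approximation of the $m_k$ is classical for a fixed source [9]. An NML code, however, is a normalized supremum of sources, and its normalization can be arbitrarily large. We know of no earlier bound that separates its relevance from the maximum for all models.

We show that the degeneracies $m_k$ of an NML code cannot be more regular than Poisson variables, and we compute what this costs. The cost vanishes as $N\to\infty$ exactly when $\mu\ge1$.

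The remainder of this section fixes the definitions. Section 2.1 evaluates the maximal relevance. Section 2.2 deals with typical samples and Section 2.3 with large deviations. The longer calculations are in the appendices.

### 1.1 Relevance and its loss

Let $\hat s$ be a sample of $N$ points from a finite or countable set $\chi$. Let $k_s$ be the frequency of the state $s$, let $\mathbf k=(k_s)_{s\in\chi}$, and let $m_k$ be the number of states of frequency $k\ge1$. With natural logarithms, the resolution and the relevance are

$$
\hat H[s]=-\sum_k\frac{km_k}{N}\log\frac kN,\qquad \hat H[k]=-\sum_k\frac{km_k}{N}\log\frac{km_k}{N}.
$$

Following [1, 3], we impose the resolution by a multiplier. Fix $\mu>-1$ and put

$$
a=1+\mu,\qquad L_\mu=\hat H[k]+\mu\hat H[s].
$$

Let $L_N^*$ be the maximum of $L_\mu$ over all nonnegative integers $(m_k)$ with $\sum_k km_k=N$. The **loss** of a sample is

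$$
\mathcal D_\mu(\hat s)=L_N^*-L_\mu(\hat s)\ge0 .
$$

A **maximally informative sample** (MIS) is one with zero loss. In particular, it has the largest relevance among samples of its resolution.

### 1.2 NML codes and log-convexity

A *model* is any family of distributions $f(\cdot|\theta)$ on $\chi$, with $f(\hat s|\theta)=\prod_s f(s|\theta)^{k_s}$. Both $\chi$ and the model may depend on $N$ and $\mu$. Its NML code [10, 11] is

$$
\bar P(\hat s)=\frac{\sup_\theta f(\hat s|\theta)}{\sum_{\hat x\in\chi^N}\sup_\theta f(\hat x|\theta)},
$$

provided the denominator is finite. A *source* is a single distribution sampled independently. It is the NML code of a model with one element.

Call a distribution $P$ on $\chi^N$ a **log-convex code** if $P(\hat s)=Q(\mathbf k)$ depends only on the frequencies, and

$$
Q(\mathbf k)^2\le Q(\mathbf k+\xi)\,Q(\mathbf k-\xi) \tag{1}
$$

whenever $\mathbf k$ and $\mathbf k\pm\xi$ are frequency vectors of samples of size $N$. A source satisfies (1) with equality. The inequality is preserved by weighted suprema and, by Cauchy–Schwarz, by mixtures. Hence NML codes, normalized two-part codes and Bayesian mixtures are all log-convex.

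Throughout, $\mu$ is fixed and $N\to\infty$. Constants $c,C>0$ and error terms may depend on $\mu$ and on other fixed parameters. They never depend on the alphabet or the code.

## 2 Results

### 2.1 The maximal relevance and its Poisson approximation

Define

$$
u(m,t)=mt-m\log m,\qquad r(t)=e^{t-1},\qquad d(m,r)=m\log\frac mr-m+r,
$$

so that $u(m,t)=r(t)-d(m,r(t))$. For any $K>0$, put $t_k=a\log(K/k)$ and $r_k=r(t_k)=(K/k)^a/e$. Since $\sum_k km_k=N$,

$$
L_\mu=a\log\frac NK+\frac1N\sum_k k\,u(m_k,t_k). \tag{2}
$$

Let $X_\lambda$ denote a Poisson variable of mean $\lambda$. We optimize each term of (2) in two ways:

$$
\Psi_{\rm int}(t)=\max_{m=0,1,\dots}u(m,t),\qquad \Psi_{\rm poi}(t)=\max_{\lambda\ge0}\mathbb E\,u(X_\lambda,t).
$$

These functions are described by

$$
\tau_j=j\log j-(j-1)\log(j-1)\quad(j\ge1),\qquad \bar\tau(\lambda)=\mathbb E\,\tau_{X_\lambda+1},
$$

with the convention $\tau_0=-\infty$.

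**Lemma 1.** *We have*

$$
\Psi_{\rm int}(t)=\sum_{j\ge1}(t-\tau_j)_+,\qquad \Psi_{\rm poi}(t)=\int_0^\infty(t-\bar\tau(\lambda))_+\,d\lambda .
$$

*An integer $m$ attains $\Psi_{\rm int}(t)$ exactly when $\tau_m\le t\le\tau_{m+1}$. Let $M(t)$ be the largest such $m$. The Poisson maximizer $\Lambda(t)$ is unique and continuous, and vanishes for $t\le0$. All these maximizers are within $1$ of $r(t)$, and*

$$
r(t)-1\le\Psi_{\rm poi}(t)\le\Psi_{\rm int}(t)\le r(t).
$$

*Both functions vanish for $t\le0$, and $\Psi_{\rm poi}(t)<\Psi_{\rm int}(t)$ for $t>0$.*

Writing $\bullet$ for either subscript, put

$$
W_\bullet(K)=a\log\frac NK+\frac1N\sum_k k\,\Psi_\bullet(t_k).
$$

Let $K_\bullet$ minimize $W_\bullet$, and set $U_N=W_{\rm int}(K_{\rm int})$ and $V_N=W_{\rm poi}(K_{\rm poi})$. The quantity $V_N$ is the Poisson approximation of [3] in Lagrangian form.

The constants that we need are

$$
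A_{\rm int}=\sum_{j\ge1}e^{-2\tau_j/a},\qquad A_{\rm poi}=\int_0^\infty e^{-2\bar\tau(\lambda)/a}\,d\lambda\qquad(\mu<1),
$$

$$
\gamma=\int_0^1x\,(\Psi_{\rm int}-\Psi_{\rm poi})(-a\log x)\,dx>0 .
$$

With $\zeta$ the Riemann zeta function, define a cutoff frequency $K_N$ and a gap $\Delta_N$ as follows.

| | $K_N$ | $\Delta_N$ |
|---|---|---|
| $-1<\mu<1$ | $\sqrt{2N/A_{\rm int}}$ | $\frac a2\log(A_{\rm int}/A_{\rm poi})>0$ |
| $\mu=1$ | $\sqrt{2eN/\log N}$ | $2e\gamma/\log N$ |
| $\mu>1$ | $(eN/\zeta(\mu))^{1/a}$ | $\gamma\,(e/\zeta(\mu))^{2/a}\,N^{-(\mu-1)/(\mu+1)}$ |

**Lemma 2.** *We have $K_{\rm int}\sim K_N\asymp K_{\rm poi}$, and*

$$
L_N^*=U_N-o(K_N/N),\qquad U_N-V_N\sim\Delta_N\asymp K_N^2/N .
$$

*For $\mu<1$,*

$$
W_\bullet(K_\bullet)=\frac a2\log N+\Phi_\bullet(\mu)+o(1),\qquad \Phi_\bullet(\mu)=\frac a2\Big(1+\log\frac{A_\bullet}2\Big).
$$

*For $\mu=1$, $U_N=\log N+\log\log N-\log2+o(1)$.*

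Both lemmas are proved in Appendix A.

It is convenient to measure the distance from the integer optimum term by term. Put $\sigma_k=k[\Psi_{\rm int}(t_k)-u(m_k,t_k)]\ge0$. Then (2) reads

$$
L_\mu=W_{\rm int}(K)-\frac1N\sum_k\sigma_k. \tag{3}
$$

We have $m_k\log m_k=-2u(m_k,t_k)+u(m_k,2t_k)\le2\sigma_k/k+\Psi_{\rm int}(2t_k)$. The last term vanishes for $k\ge K$. So, for each fixed $\epsilon>0$,

$$
\sum_k\sigma_k\le K^2\quad\Longrightarrow\quad\sum_{k>\epsilon K/2}m_k\log m_k\le CK . \tag{4}
$$

### 2.2 Every NML code loses a finite amount below Zipf's law

**Theorem 1.** *Fix $\mu>-1$.*

*(i) For each $\eta>0$ there is $c>0$ such that, for all large $N$, every log-convex code satisfies*

$$
P\{\mathcal D_\mu\le(1-\eta)\Delta_N\}\le e^{-cK_N}.
$$

*(ii) There are sources on finite alphabets, depending on $N$ and $\mu$, with $\mathbb E\,\mathcal D_\mu=(1+o(1))\Delta_N$.*

*Consequently the infimum of $\mathbb E_{\bar P}\mathcal D_\mu$ over all models is $(1+o(1))\Delta_N$. It tends to zero if and only if $\mu\ge1$.*

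For example, at $\mu=0$ numerical evaluation gives $A_{\rm int}\approx1.13$ and $A_{\rm poi}\approx0.52$. The largest relevance of any sample is then about $\frac12\log N+0.21$. The largest typical relevance of an NML code is about $\frac12\log N-0.18$.

#### 2.2.1 A Poisson bound for all log-convex codes

Let $\Pi_\lambda$ be the law of independent Poisson variables with means $\lambda=(\lambda_k)$.

**Proposition 3.** *Fix $0<\epsilon<1$ and $C$, and let $K\to\infty$. Let $J$ be the set of integers in $(\epsilon K,K]$, and let $\mathcal A$ be any set of sequences indexed by $J$. Let $\mathcal E$ be the event that*

$$
(m_k)_{k\in J}\in\mathcal A\qquad\text{and}\qquad\sum_{k>\epsilon K/2}m_k\log m_k\le CK .
$$

*Then every log-convex code, for any sample size, satisfies*

$$
P(\mathcal E)\le e^{o(K)}\sup_\lambda\Pi_\lambda(\mathcal A),
$$

*where $o(K)$ depends only on $K$, $\epsilon$ and $C$.*

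The idea is that a log-convex code cannot favor a frequency vector much over the average of its neighbors, and a random neighbor has locally Poisson degeneracies.

*Proof.* Put $R=\lceil K^{1/3}\rceil$ and $b=\lceil K^{1/6}\rceil$. For $\mathbf k\in\mathcal E$, let $I(\mathbf k)=\{s:k_s\in J\}$. Since $m\le1+m\log m$, this set has $n\le(C+1)K$ elements. Also $m\le\sqrt K+2m\log m/\log K$. Therefore, on $\mathcal E$,

$$
\text{any }O(R)\text{ frequencies above }\epsilon K/2\text{ are taken by only }o(K)\text{ states.} \tag{5}
$$

*Step 1: averaging.* The probability of $\mathbf k$ is $p(\mathbf k)=Q(\mathbf k)N!/\prod_sk_s!$. Let $\Xi_I$ be the set of integer vectors supported on $I=I(\mathbf k)$, with entries in $[-R,R]$ and sum zero. For $k\in J$, $0\le x\le R$ and large $K$,

$$
\frac{(k+x)!\,(k-x)!}{k!^2}=\prod_{i=1}^x\frac{k+i}{k-x+i}\le e^{2R^2/(\epsilon K)} .
$$

With (1) and the inequality between arithmetic and geometric means, this gives

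$$
p(\mathbf k)\le e^{nR^2/(\epsilon K)}\,\frac{p(\mathbf k+\xi)+p(\mathbf k-\xi)}2,\qquad\xi\in\Xi_I .
$$

A sum of independent uniform variables on $\{-R,\dots,R\}$ is symmetric and unimodal. Hence $|\Xi_I|\ge(2R+1)^n/(2nR+1)$. Averaging over $\Xi_I$, we obtain

$$
p(\mathbf k)\le e^{o(K)}(2R+1)^{-n}\sum_{\xi\in\Xi_I}p(\mathbf k+\xi).
$$

Summing over $\mathcal E$ gives $P(\mathcal E)\le e^{o(K)}\sum_{\mathbf k'}p(\mathbf k')\,\omega(\mathbf k')$, where

$$
\omega(\mathbf k')=\sum_{\mathbf k\in\mathcal E:\ \mathbf k'-\mathbf k\in\Xi_{I(\mathbf k)}}(2R+1)^{-|I(\mathbf k)|}.
$$

It remains to bound $\omega(\mathbf k')$ uniformly. Fix $\mathbf k'$ for which the sum is not empty.

*Step 2: few sets $I$ contribute.* If $k'_s$ is farther than $R$ from both $\epsilon K$ and $K$, then $s\in I(\mathbf k)$ exactly when $k_s'\in J$. The remaining states number $o(K)$, by (5) applied to any one contributing $\mathbf k$. So at most $2^{o(K)}$ sets $I$ occur.

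*Step 3: the contribution of one set.* Fix such a set $I$, of size $n$. Then $\mathbf k$ is determined by $(k_s)_{s\in I}$. Cut $J$ into $O(K/b)$ intervals of at most $b$ integers each, and let $B_s$ be the interval containing $k_s$. It meets $[k'_s-R,k'_s+R]$. Thus the possible intervals for a given $s$ have total length at most $2R+1+2b$.

Given $(B_s)_{s\in I}$, the number of contributing $\mathbf k$ is at most $q\prod_s|B_s|$. Here $q$ is the probability that $(m_k)_{k\in J}\in\mathcal A$ when the $k_s$ are independent and uniform in the $B_s$.

Suppose $n_B$ states are assigned to the interval $B$. Under this uniform choice, $(m_k)_{k\in J}$ has the law $\Pi_\lambda$, with $\lambda_k=n_B/|B|$ for $k\in B$, conditioned on all interval totals being $n_B$. The conditioning event has probability at least

$$
\prod_B\big(e\sqrt{n_B+1}\,\big)^{-1}=e^{-O((K/b)\log K)}=e^{-o(K)} .
$$

So $q\le e^{o(K)}\sup_\lambda\Pi_\lambda(\mathcal A)$. The set $I$ therefore contributes to $\omega(\mathbf k')$ at most

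$$
\Big(1+\frac{2b}{2R+1}\Big)^ne^{o(K)}\sup_\lambda\Pi_\lambda(\mathcal A).
$$

Since $nb/R=o(K)$, the proof is complete. ∎

*Proof of Theorem 1(i).* Take $K=K_{\rm poi}$. By Lemma 2, it suffices to show, for each $0<\epsilon<1$, that the event

$$
L_\mu\ge V_N+2\epsilon^2K^2/N \tag{6}
$$

has probability at most $e^{-cK}$. On this event, (3) and Lemma 1 give $\sum_k\sigma_k\le K^2$, so (4) applies.

Put $Y_k=(k/K)[u(m_k,t_k)-\Psi_{\rm poi}(t_k)]$. By (2), the event (6) says that $\sum_kY_k\ge2\epsilon^2K$. We have $Y_k\le k/K$ for all $k$, and $Y_k\le0$ for $k>K$. Hence (6) implies

$$
\sum_{k\in J}Y_k\ge\epsilon^2K . \tag{7}
$$

By Proposition 3, it is enough to bound the probability of (7) under $\Pi_\lambda$, uniformly in $\lambda$. We claim that

$$
\mathbb E\,e^{zY_k}\le1+Cz^2\qquad(0\le z\le1,\ k\in J).
$$

We use $e^v\le1+v+v^2$ for $v\le1$. On $J$ the $t_k$ are bounded and $\Psi_{\rm poi}\ge0$. So there is a constant $m_0$ such that $Y_k\le-\epsilon$ whenever $m_k\ge m_0$. Choose $\lambda_0$ such that $\Pr\{X_\lambda<m_0\}\le\epsilon/2$ for $\lambda>\lambda_0$.

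- If $\lambda_k\le\lambda_0$, then $\mathbb EY_k^2\le C$, and $\mathbb EY_k\le0$ by the definition of $\Psi_{\rm poi}$.
- If $\lambda_k>\lambda_0$, then $\max(Y_k,-\epsilon)$ lies in $[-1,1]$ and has mean at most $\epsilon/2-\epsilon(1-\epsilon/2)\le0$.

The claim follows in both cases. Thus (7) has probability at most $\exp[K(Cz^2-z\epsilon^2)]$, which is $e^{-cK}$ for small $z$. ∎

#### 2.2.2 Sources that attain the bound

To attain the Poisson value, we need the right mean degeneracy at every frequency, including the smallest ones. The next lemma provides it. It uses the classical construction of a random source from a Poisson process [12, 13].

**Lemma 4.** *Let $\varphi\ge0$ be a measurable function on $(0,\infty)$ that vanishes for $x>3$, with $\varphi(x)-x^{-a}/e$ bounded. For large $K$ there are positive numbers $(n_k)_{k\ge1}$ with the following properties.*

*(a) $|n_k-r_k|\le C$ for all $k$.*

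*(b) $n_k\to\varphi(x)$ if $k/K\to x>0$ and $\varphi$ is continuous at $x$.*

*(c) $\sum_{k>2K}n_k\le K\int_1^3\varphi+e^{-cK}$.*

*(d) For every $N$, the law $\Pi_n$ conditioned on $\sum_kkm_k=N$ is the law of the degeneracies under a mixture of sources.*

*Moreover, if $\varphi\ge\delta>0$ on $(0,3]$, then $n_k\ge c\,r_k$ for $k\le2K$.*

*Proof.* Put $\pi_k(y)=e^{-y}y^k/k!$ and

$$
w(y)=\frac1{\Gamma(a)}\int_0^\infty[\log(1+v)]^{a-1}e^{-yv}\,dv .
$$

Since $\int_0^\infty\pi_k(y)e^{-yv}dy=(1+v)^{-k-1}$, we have the exact identity

$$
\int_0^\infty\pi_k(y)\,w(y)\,dy=k^{-a}\qquad(k\ge1).
$$

The bounds $v/(1+v)\le\log(1+v)\le v$ give $|w(y)-y^{-a}|\le Cy^{-a-1}$.

Let $y_0=K/\log K$, and define

$$
\nu(y)=\begin{cases}K^aw(y)/e,&y\le y_0,\\ \varphi(y/K),&y>y_0,\end{cases}\qquad n_k=\int_0^\infty\pi_k(y)\,\nu(y)\,dy .
$$

The function $h=\nu-K^aw/e$ vanishes up to $y_0$. Beyond $y_0$ it equals $\varphi(y/K)-(y/K)^{-a}/e+o(1)$, uniformly, so it is bounded. Now $n_k=r_k+\int\pi_kh$, and $\pi_k$ is a probability density in $y$ with mean and variance $k+1$. This proves (a) and (b).

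The last assertion follows from (a) for $k\le x_1K$, where $x_1$ is a small constant. For $x_1K<k\le2K$ we have $n_k\ge\delta\int_{y_0}^{3K}\pi_k\ge\delta/2$, while $r_k$ is bounded.

For (c), note that $\int_0^{y_0}yw(y)dy\le e^{y_0}\int\pi_1w=e^{y_0}$. Hence $\int y\nu(y)dy\le e^{o(K)}$. For $y\le K$,

$$
\Pr\{X_y>2K\}\le y\Pr\{X_K\ge2K-1\}\le ye^{-cK}.
$$

For $y>K$ we bound this probability by $1$. Integrating against $\nu$ gives (c).

For (d), take a Poisson process $\{y_i\}$ of intensity $\nu$. Its sum is almost surely finite. Give the point $y_i$ an independent Poisson frequency of mean $y_i$. By the marking theorem, the degeneracies have the law $\Pi_n$. Given the points and the total $N$, the frequencies are those of $N$ independent draws from $p_i=y_i/\sum_jy_j$. ∎

We now apply the lemma with $K=K_{\rm poi}$ and $\varphi(x)=\Lambda(-a\log x)$. Appendix B shows that the resulting mixture satisfies

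$$
P\{L_\mu<V_N-\eta K^2/N\}\le e^{-cK}\qquad\text{for each }\eta>0. \tag{8}
$$

*Proof of Theorem 1(ii).* The loss is always $O(\log N)$. So (8) and Lemma 2 show that its mean under the mixture is at most $(1+o(1))\Delta_N$. Some source in the mixture does at least as well. Restricting that source to a large finite set changes the law of the sample by an arbitrarily small amount in total variation. Part (i) gives the matching lower bound. ∎

#### 2.2.3 The two curves in the resolution–relevance plane

For $\mu<1$, the loss can also be read at fixed resolution. Write

$$
\hat H[s]=\tfrac12\log N+v,\qquad\hat H[k]=\tfrac12\log N+v',\qquad F_\bullet(v)=\inf_{-1<\mu<1}[\Phi_\bullet(\mu)-\mu v].
$$

**Corollary 5.** *We have $F_{\rm poi}(v)<F_{\rm int}(v)$ for every real $v$. Fix $v_1,\eta>0$.*

*(i) Every sample with $|v|\le v_1$ has $v'\le F_{\rm int}(v)+o(1)$. Each point of the graph of $F_{\rm int}$ is the limit of $(v,v')$ along a sequence of samples.*

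*(ii) For large $N$, every log-convex code gives probability at most $e^{-c\sqrt N}$ to the samples with $|v|\le v_1$ and $v'\ge F_{\rm poi}(v)+\eta$. Each point of the graph of $F_{\rm poi}$ is the limit in probability of $(v,v')$ along a sequence of sources.*

The proof is in Appendix C.

#### 2.2.4 The Dirichlet model

The Dirichlet model, the main analytic example of [1], consists of all distributions on $S$ states. At Zipf's law the best possible loss tends to zero, but the loss of this model diverges.

**Proposition 6.** *Uniformly in $S\ge2$, the Dirichlet NML code satisfies $\mathbb E\,\mathcal D_1\ge\log\log N-O(1)$.*

*Proof.* Put $\rho=N/S$ and $\mathcal B(z)=\sum_{k\ge0}k^kz^k/k!$. Let $Z_S$ be the coefficient of $z^N$ in $\mathcal B^S$, which is nondecreasing in $S$. The probability of $\mathbf k$ is $Z_S^{-1}\prod_sk_s^{k_s}/k_s!$.

We have $\mathcal B=1/(1-T)$, where $T=ze^T$ is the tree function, and so $z\mathcal B'=\mathcal B^3-\mathcal B^2$. This gives the recurrence of Kontkanen and Myllymäki [14],

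$$
Z_{S+2}=Z_{S+1}+\frac NSZ_S .
$$

Hence $Z_{S+1}\le(1+2\rho)Z_S$ and $Z_{S+2}\le(1+3\rho)Z_S$. Applying $z\,d/dz$ twice to one factor $\mathcal B$, we get

$$
\mathbb E\,k_s^2=\frac{3(Z_{S+4}-Z_{S+3})-2(Z_{S+3}-Z_{S+2})}{Z_S}\le3\rho\,\frac{Z_{S+2}}{Z_S}\le3\rho(1+3\rho).
$$

The relevance is the entropy of a positive integer variable of mean $\bar k=\sum_sk_s^2/N$, so it is at most $1+\log\bar k$. Also $\hat H[s]\le\log\min(S,N)$. By Jensen's inequality,

$$
\mathbb E\,L_1\le1+\log[3(1+3\rho)\min(S,N)]\le1+\log(12N).
$$

By Lemma 2, $L_N^*=\log N+\log\log N+O(1)$. ∎

### 2.3 Maximally informative samples are large deviations of every NML code

Even when the loss tends to zero, a loss of exactly zero is rare. Put

$$
\ell(m)=\log\frac{m!\,e^m}{m^m},\qquad \kappa=\int_0^1\ell\big(M(-a\log x)\big)\,dx=\sum_{j\ge1}(1+\log j-\tau_j)\,e^{-\tau_j/a}.
$$

Then $0<\kappa<\infty$, and

$$
\Pr\{X_\lambda=m\}=e^{-\ell(m)-d(m,\lambda)}. \tag{9}
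$$

**Theorem 2.** *For fixed $\mu>-1$,*

$$
\sup_PP\{\hat s\text{ is a MIS}\}=e^{-(\kappa+o(1))K_N}.
$$

*The supremum may be taken over log-convex codes, over NML codes, or over sources on finite alphabets.*

At $\mu=0$, the exponent $\kappa K_N$ is numerically about $1.55\sqrt N$.

*Proof.* Take $K=K_{\rm int}$. By (3) and Lemma 2, every MIS satisfies

$$
\sum_k\sigma_k=o(K). \tag{10}
$$

It has no frequency above $2K$, since such a frequency would give $\sigma_k\ge2aK\log2$.

Fix a small $\epsilon>0$. Call $k\in(\epsilon K,2K]$ *exceptional* if $m_k\ne M(t_k)$. For such $k$, Lemma 1 gives $\sigma_k\ge k\min_j|t_k-\tau_j|$. This minimum is below $K^{-1/2}$ for only $O(\sqrt K)$ values of $k$ in the range. By (10), a MIS therefore has $O(\sqrt K)$ exceptional frequencies.

*Upper bound.* Let $\mathcal A$ consist of the sequences on $J$ that differ from $M(t_k)$ in at most $K^{2/3}$ places. These places can be chosen in $e^{o(K)}$ ways, and $\ell(M(t_k))$ is bounded on $J$. By (9),

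$$
\sup_\lambda\Pi_\lambda(\mathcal A)\le\exp\Big[o(K)-\sum_{k\in J}\ell(M(t_k))\Big].
$$

Apply Proposition 3, whose second condition holds by (4) and (10). Then let $\epsilon\to0$.

*Lower bound.* Fix the degeneracies $(m_k)$ of one MIS. Apply Lemma 4 with

$$
\varphi(x)=M(-a\log x)+\delta\,\mathbf 1\{x\le3\}.
$$

Conditioning on the total $N$ can only increase the probability of $(m_k)$. So the mixture gives it probability at least $e^{-\Sigma}$, where

$$
\Sigma=\sum_k[\ell(m_k)+d(m_k,n_k)].
$$

For $k\le2K$, abbreviate $d_k=d(m_k,r_k)$. Lemma 1 gives $d_k\le1+\sigma_k/k$. We also have the elementary bounds

$$
m_k\le d_k+er_k,\qquad\ell(m)\le1+\log(1+m),\qquad d(m,n)\le d(m,r)+\frac{(m-n)(r-n)}n .
$$

Since $|n_k-r_k|\le C$, $n_k\ge cr_k$ and $r_k\ge2^{-a}/e$, they imply

$$
\ell(m_k)+d(m_k,n_k)\le C_\delta\,[1+\log(1+r_k)+\sigma_k/k], \tag{11}
$$

with $C_\delta$ independent of $\epsilon$. We split $\Sigma$ into three parts.

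- By (10) and (11), the frequencies $k\le\epsilon K$ and the exceptional ones contribute at most $C'_\delta\,\epsilon\log(1/\epsilon)K+o(K)$.
- The other frequencies up to $2K$ contribute at most $(\kappa+2\delta+o(1))K$. This follows from Lemma 4(b), bounded convergence and $d(m,m+\delta)\le\delta$.
- The frequencies above $2K$ contribute $\sum_{k>2K}n_k\le2\delta K+o(1)$.

Let $\epsilon\to0$ and then $\delta\to0$. Some source in the mixture gives at least the probability that the mixture gives. It can be restricted to a finite alphabet as before. ∎

## 3 Discussion

For independent observations and fixed $\mu>-1$, Theorem 1 settles how far the relevance of the codes in [1] can be improved. At Zipf's law a suitable source improves on the Dirichlet code by an unbounded amount, and its loss tends to zero. Below Zipf's law every NML code stays a finite distance from the maximum. These differences are small compared with $\log N$, so they are consistent with the normalized plots of [1].

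The reason for the threshold is visible in (2). Poisson fluctuations cost about $k/N$ at each frequency $k$ below the cutoff $K_N$, for a total of order $K_N^2/N$. Up to a constant factor, this is the fraction of the sample that lies at frequencies shared by only a few states. It stays positive for $\mu<1$ and vanishes for $\mu\ge1$. Thus the point where compression becomes lossy is also the point where MDL codes cease to be able to approach the maximum.

Tilting the coding cost does not help. The distributions $\bar P_\beta\propto\bar Pe^{N\beta\hat H[s]}$ of [1] carry the extra factor $\prod_sk_s^{-\beta k_s}$. For fixed $\beta$, this changes Step 1 of Proposition 3 by a factor $e^{O(nR^2/K)}=e^{o(K)}$. So Theorem 1(i) and the upper bound of Theorem 2 hold for them too.

Some assumption like independence is necessary, since an arbitrary process could simply output a fixed MIS. Our optimal sources depend on $N$ and $\mu$. We have not determined whether a fixed parametric family can attain the same bounds.

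## Appendix A. Evaluating the two optima

**Proof of Lemma 1.** We have $u(m,t)-u(m-1,t)=t-\tau_m$, and $\tau_j$ increases strictly from $\tau_1=0$. This gives the formula for $\Psi_{\rm int}$ and its maximizers. Since $\tau_j=1+\int_{j-1}^j\log x\,dx$, we have

$$
1+\log(j-1)\le\tau_j\le1+\log j .
$$

So each maximizer is within $1$ of $r(t)$.

Next, $\frac d{d\lambda}\mathbb E\,u(X_\lambda,t)=t-\bar\tau(\lambda)$, and $\bar\tau$ is continuous and strictly increasing from $0$. Use

$$
\tau_{j+1}\ge1+\log(j+1)-\frac1{j+1},\qquad\mathbb E\frac1{X_\lambda+1}\le\frac1\lambda,
$$

together with Jensen's inequality, to get

$$
1+\log\lambda-1/\lambda\le\bar\tau(\lambda)\le1+\log(1+\lambda).
$$

Hence $\Lambda=\bar\tau^{-1}$ on $t\ge0$, and $|\Lambda(t)-r(t)|\le1$. The formula for $\Psi_{\rm poi}$ follows.

Finally, $0\le d(m,r)\le(m-r)^2/r$, so $\mathbb E\,d(X_r,r)\le1$. This gives the stated chain of inequalities. For $t>0$ we have $\Lambda(t)>0$, so $X_{\Lambda(t)}$ takes non-optimal values with positive probability. Therefore $\Psi_{\rm poi}(t)<\Psi_{\rm int}(t)$. ∎

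**Proof of Lemma 2.** Each $W_\bullet$ is convex in $\log K$ and diverges at both ends. The conditions for a minimum are

$$
\sum_kk\Lambda(t_k)=N\quad\text{at }K_{\rm poi},\qquad \sum_kkM(t_k-)\le N\le\sum_kkM(t_k)\quad\text{at }K_{\rm int}, \tag{12}
$$

where $M(t-)$ is the left limit. In either case, Lemma 1 gives

$$
\Big|N-\sum_{k\le K}kr_k\Big|\le K^2. \tag{13}
$$

*The case $a<2$.* The singularity $x^{1-a}$ at zero is integrable, so the Riemann sums below converge. The sums in (12), divided by $K^2$, tend to $A_\bullet/2$. Also

$$
\frac1{K^2}\sum_kk\Psi_\bullet(t_k)\to\int_0^1x\,\Psi_\bullet(-a\log x)\,dx=\frac a4A_\bullet .
$$

To evaluate the integral, use Lemma 1 and $\int_0^1x(-a\log x-\tau)_+dx=\frac a4e^{-2\tau/a}$ for $\tau\ge0$. Thus $A_{\rm int}>A_{\rm poi}$ and $K_\bullet^2\sim2N/A_\bullet$. Substitution gives the expansions of $U_N$ and $V_N$.

*The case $a\ge2$.* The sum in (13) is asymptotic to $K^2\log K/e$ for $a=2$, and to $K^a\zeta(\mu)/e$ for $a>2$. So both minimizers are asymptotic to $K_N$. Moreover,

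$$
(W_{\rm int}-W_{\rm poi})(K_{\rm int})\le U_N-V_N\le(W_{\rm int}-W_{\rm poi})(K_{\rm poi}).
$$

Both bounds are asymptotic to $\gamma K_N^2/N=\Delta_N$. For $a=2$, (13) and Lemma 1 give $U_N=2\log(N/K_{\rm int})+1+o(1)$, which is the stated expansion.

*Rounding.* By (3), $L_N^*\le U_N$. For the converse, take $K=K_{\rm int}$ and start from $m_k=M(t_k-)$. Where two integers are optimal, switch to the larger one, for one $k$ at a time, as long as the total does not exceed $N$. By (12), the total ends at $N-j$ with $0\le j\le K$, and every $\sigma_k$ is zero.

Write $j$ as a sum of distinct integers not exceeding $\sqrt{2K}+1$, and raise $m_k$ by one at each of them. At these frequencies $m_k\ge cK^{a/2}$. Each change therefore creates

$$
\sigma_k\le k(\tau_{m_k+1}-\tau_{m_k})=O(kK^{-a/2}).
$$

The total is now $N$, and $\sum_k\sigma_k=O(K^{1-a/2})=o(K)$. ∎

## Appendix B. Concentration of the optimal mixture

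We prove (8). Here $K=K_{\rm poi}$ and $\varphi(x)=\Lambda(-a\log x)$, which is continuous and vanishes for $x\ge1$. Probabilities refer to the unconditioned law $\Pi_n$. By Lemma 4(c), a frequency above $2K$ occurs with probability at most $e^{-cK}$.

**Exponential moments.** Let $k\le2K$ and drop the index. Then $r\ge2^{-a}/e$ and $|n-r|\le C$. The Poisson Chernoff bounds give $\Pr\{d(m,n)\ge y\}\le2e^{-y}$, so $\mathbb E\,e^{d(m,n)/2}\le3$. With $z=(n-r)/(2r)$, we have $d(m,r)\le d(m,n)+2z(m-r)$, and

$$
\mathbb E\,e^{z(m-r)}=\exp[(n-r)z+n(e^z-1-z)]\le C .
$$

By Cauchy–Schwarz, $\mathbb E\,e^{d(m,r)/4}\le C$.

**The loss.** Put

$$
G=\sum_{k\le2K}k\,[\Psi_{\rm poi}(t_k)-u(m_k,t_k)].
$$

Each bracket is $d(m_k,r_k)+O(1)$, so its mean is bounded. By Lemma 4(b), the mean tends to zero when $k/K\to x>0$. Hence $\mathbb EG=o(K^2)$. The summands of $G/K$ are independent and have uniformly bounded exponential moments. Bernstein's inequality gives

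$$
\Pr\{G>\eta K^2\}\le e^{-cK}.
$$

If the total is $N$ and no frequency exceeds $2K$, then $L_\mu=V_N-G/N$. It remains to show that conditioning on the total costs only a factor $e^{o(K)}$.

**The total.** By (12), Lemma 4(a, b) and bounded convergence,

$$
\sum_{k\le2K}kn_k=N+o(K^2).
$$

Fix a small $\epsilon>0$, and put $q=\lfloor\epsilon K\rfloor$ and $T'=\sum_{q<k\le2K}km_k$. The variance of $T'$ is $O(K^3)$. So, with probability at least $1/2$, no frequency exceeds $2K$ and

$$
N-T'=\sum_{k\le q}kn_k+o(K^2).
$$

The sums $\sum_{k\le q}ke_k$ with $e_k\in\{-1,0,1,2\}$ take every integer value from $-q(q+1)/2$ to $q(q+1)$. We can therefore make the total exactly $N$ by choosing $m_k=\lfloor n_k\rfloor+e_k$ for $k\le q$.

For small $\epsilon$, all these $n_k$ are at least $2$. Each chosen value then has probability at least $c/\sqrt{n_k}\ge c'(k/K)^{a/2}$, with constants independent of $\epsilon$. By independence, for large $K$,

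$$
\Pr\Big\{\sum_kkm_k=N\Big\}\ge\tfrac12\exp[-C\epsilon\log(1/\epsilon)K].
$$

Since $\epsilon$ is arbitrary, this probability is $e^{-o(K)}$. This proves (8). ∎

## Appendix C. Passing to fixed resolution

We prove Corollary 5. The functions $\Phi_\bullet$ are smooth on $(-1,1)$. They are convex because, up to a linear term, they are perspectives of log-Laplace transforms. The bounds on $\tau_j$ and $\bar\tau$ in Appendix A show that they diverge as $\mu\to1$.

As $a\to0$, we have $A_{\rm int}\to1$ and $A_{\rm poi}\to0$. Also $A_{\rm poi}\ge ca$, because $\bar\tau(\lambda)=O(\lambda)$ near zero. Thus both $\Phi_\bullet$ tend to zero, with

$$
\Phi_{\rm int}/a\to v_0:=\tfrac12(1-\log2),\qquad\Phi_{\rm poi}/a\to-\infty .
$$

So $\Phi'_{\rm poi}$ takes every real value, and $\Phi'_{\rm int}$ takes every value above $v_0$.

**Strict inequality.** For $v>v_0$, the infimum defining $F_{\rm int}(v)$ is attained in $(-1,1)$, where $\Phi_{\rm poi}<\Phi_{\rm int}$. For $v\le v_0$, we have $F_{\rm int}(v)=v$. On the other hand, $\Phi_{\rm poi}-\mu v=v+\Phi_{\rm poi}-av<v$ for small $a$. In both cases $F_{\rm poi}(v)<F_{\rm int}(v)$.

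**Upper bounds.** We have $L_\mu=\frac a2\log N+v'+\mu v$. The functions $F_\bullet$ are finite and concave, hence continuous. On $[-v_1,v_1]$, their defining infima can therefore be approximated uniformly using finitely many values of $\mu$. Apply Lemma 2 and Theorem 1(i) at these values.

**Attainment.** Along a sequence of MIS for $\mu$, we have $v'+\mu v\to\Phi_{\rm int}(\mu)$. For every $\tilde\mu\in(-1,1)$, we also have $v'+\tilde\mu v\le\Phi_{\rm int}(\tilde\mu)+o(1)$. Letting $\tilde\mu$ approach $\mu$ from both sides gives $v\to\Phi_{\rm int}'(\mu)$. Hence $(v,v')$ tends to the corresponding point of the graph of $F_{\rm int}$.

For the sources of Theorem 1(ii), the two parts of that theorem imply $\mathcal D_\mu/\Delta_N\to1$ in probability. The same argument, in probability, then yields every point of the graph of $F_{\rm poi}$.

It remains to reach $F_{\rm int}(v)=v$ for $v\le v_0$. Fix $\alpha\ge0$. Take one state at each consecutive frequency above $\alpha\sqrt N$, for as long as the total is at most $N$. Put the remaining $O(\sqrt N)$ points in one further state. Then $v'-v\to0$, and

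$$
v\to-\int_\alpha^{\sqrt{\alpha^2+2}}x\log x\,dx .
$$

This limit is continuous in $\alpha$, equals $v_0$ at $\alpha=0$, and tends to $-\infty$ as $\alpha\to\infty$. ∎
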